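# The Optimal Search Budget for Monte Carlo Tree Search with Imperfect Neural Networks

Claude

*Autonomous unpublished manuscript*

Monte Carlo Tree Search (MCTS) relies on neural networks to identify a good action without examining the whole game tree. We determine how much search a network of a given accuracy can save. Consider a two-player game with $b$ actions per state and horizon $H$, in which the networks give one fixed noisy score for each state. Let $\varepsilon$ be the probability that a losing action is ranked above a winning action. For every error distribution, the smallest budget that guarantees correct selection at the root with high probability grows by a factor of $b\varepsilon+O(\sqrt b)$ per stage, where the implied constant is absolute. The lower bound covers every node selection policy, even when network evaluations are free and unlimited. Hence, for a network of fixed accuracy and a large action space, alpha-beta search ordered by the network has the optimal growth factor to first order. For very accurate networks, we give a best-first policy and show that the optimal factor is $1+b\varepsilon$ up to a factor logarithmic in $b$.

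*Key words*: Monte Carlo Tree Search, Neural Networks, Ranking and Selection, Branching Factor, Lower Bounds

## 1. Introduction

Many successful programs for sequential decision-making combine tree search with neural networks (NNs), an approach known as NN-MCTS. The networks give a fast but imperfect assessment of each state. A node selection policy then spends a limited search budget on correcting that assessment before an action is chosen.

Liu et al. (2024) treat node selection in NN-MCTS as a multi-stage ranking and selection (R&S) problem, whose objective is the probability of correct selection (PCS) at the root. Since the optimal policy is intractable, they propose an approximation called AOAT, and a variant, AOAT-Pi, that consults the policy network for the final decision. Their work raises a more basic question. How large a budget does the *best possible* policy need, and how does this depend on the quality of the networks?

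Classical R&S does not answer the question. It assumes that an alternative can be sampled repeatedly, whereas a trained network returns the same number whenever it sees the same state. New information must come from other states, whose values are linked to the root only through the Bellman equation. There are exponentially many such states, so pooling their evaluations might remove most of the error. Silver et al. (2018) suggest such cancellation as a reason to prefer MCTS to alpha-beta search. A lower bound has to account for every way of pooling.

Our contributions are as follows.

- We prove that the optimal budget grows by a factor between $r-4\sqrt b$ and $r+\sqrt b$ per stage, where $r=(b-1)\varepsilon$. To first order, the pairwise ranking error $\varepsilon$ is the only feature of the error distribution that matters.
- We prove the lower bound for policies that know the scores of all states in advance. This carries the Saks–Wigderson theory of game-tree evaluation over to search with an evaluation function at every node.
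- We give a best-first policy with a guarantee that holds for arbitrary network outputs. It is optimal up to logarithmic factors in the growth rate at every accuracy. For accurate networks, it improves on the factor $\sqrt b$ of perfectly ordered alpha-beta search.
- We show that a policy network changes the optimal growth factor when it is used throughout the tree, whereas the lower bound is unchanged if it is used only for the final decision.

Section 2 discusses earlier work. Section 3 gives the model and the main results, and Section 4 applies them to Gaussian and Bernoulli errors. Section 5 concludes. All proofs are in Appendix A.

## 2. Literature Review

Two lines of research are relevant: the complexity of game-tree search, and node selection with uncertain evaluations.

### 2.1. Complexity of Game-Tree Search

Knuth and Moore (1975) show that alpha-beta search with perfect move ordering has growth factor $\sqrt b$. Pearl (1982) determines its growth factor for independent random terminal values.

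The closest earlier result is due to Saks and Wigderson (1986). Without an evaluation function, the optimal worst-case factor for randomized search is
$$\frac{b-1+\sqrt{b^2+14b+1}}4=\frac b2+O(1).$$
Santha (1995) extends their lower bound to algorithms that may err, and Ben Daniel (2026) studies read-once threshold formulas. In these models, nothing is known about a subtree until its leaves are inspected. This is the case $\varepsilon=1/2$ of our problem.

We use the hard games of Saks and Wigderson. We also use the idea, central to sabotage complexity (Ben-David and Kothari 2018), of measuring the cost of locating a decisive input.

### 2.2. Node Selection with Uncertain Evaluations

UCT (Kocsis and Szepesvári 2006) and the policies of Kaufmann and Koolen (2017), Li et al. (2021), Liu et al. (2024), and Li et al. (2026) are analyzed under repeated sampling. Chen and Chen (2026) combine repeated sampling with a deterministic evaluator whose bias has a known bound.

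Fixed evaluation errors appear in the study of lookahead pathology, which shows that particular algorithms can deteriorate with more search (Nau 1983, Nguyen and Ramanujan 2024). Huyn et al. (1980) relate the cost of single-agent A* search to random heuristic errors. Arias-Castro et al. (2008) determine when a path with elevated mean can be detected in a noisy tree. To our knowledge, the optimal growth factor over all game-search policies has not been determined for an informative evaluation function.

Our best-first policy is a weighted form of proof-number search (Allis et al. 1994). Its likelihood weights follow sequential decoding (Jelinek 1969). Its analysis is related to the balancing argument of Charikar et al. (2002) and to the single-agent guarantee of Orseau et al. (2018).

## 3. Methodology

We first define the search problem and state the main theorem. We then present two policies that give the upper bounds, followed by the lower bound.

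### 3.1. NN-MCTS on Two-Player Games

The states form a complete $b$-ary tree of depth $H$, with $b\ge2$. Two players alternate. We call the player at the root Max and the opponent Min.

Each state has label W or L, according to whether the player whose turn it is wins or loses. A *game* is an assignment of labels to the terminal states. A nonterminal state is W exactly when it has an L child, and an action is *winning* if it leads to an L state. We consider games whose root is W, since otherwise all root actions are equivalent.

Each nonroot state $s$ has a *score* $y(s)$, which records the network outputs for the action leading to $s$. The score may take values in any measurable space. For example, it may consist of a value estimate and a policy logit. Given the game, the scores are independent, with
$$y(s)\sim Q\ \text{ if } s \text{ is L},\qquad y(s)\sim P\ \text{ if } s\text{ is W}.$$
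The distributions $P$ and $Q$ are known and mutually absolutely continuous, and are otherwise arbitrary. Let $\ell=dQ/dP$.

Rank actions by $\ell$, breaking ties uniformly at random. The probability that a given losing action precedes a given winning action is
$$\varepsilon=\mathbb E\Big[\ell(Y')\Big(\mathbf 1\{\ell(Y)>\ell(Y')\}+\tfrac12\mathbf 1\{\ell(Y)=\ell(Y')\}\Big)\Big]=\tfrac12\,\mathbb E\min\{\ell(Y),\ell(Y')\}.\tag{1}$$
Here and below, $Y$ and $Y'$ are independent with law $P$. Thus $\varepsilon\in(0,1/2]$ is one minus the area under the optimal ROC curve. Define
$$r=(b-1)\varepsilon,\qquad Z=\mathbb E\sqrt{\ell(Y)}.$$
When there is one winning action, $r$ is the expected number of actions ranked above it.

A *rollout* visits one new state, which is the root or a child of a visited state. Visiting a nonterminal state reveals the scores of its children. Visiting a terminal state reveals its label.

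### 3.2. The Optimal Budget of the R&S Problem

A policy, possibly randomized, performs at most $K$ rollouts and then selects a root action. Its probability of false selection is $\mathrm{PFS}=1-\mathrm{PCS}$, where PCS is the probability that the selected action is winning.

Let $K^*(H,\delta)$ be the smallest $K\ge1$ for which some policy has $\mathrm{PFS}\le\delta$ in every game. The lower and upper optimal growth factors are
$$\underline\lambda=\lim_{\delta\downarrow0}\liminf_{H\to\infty}K^*(H,\delta)^{1/H},\qquad \overline\lambda=\lim_{\delta\downarrow0}\limsup_{H\to\infty}K^*(H,\delta)^{1/H}.$$

**Theorem 1.** *For all $b$, $P$, and $Q$,*
$$r-4\sqrt b\ \le\ \underline\lambda\ \le\ \overline\lambda\ \le\ r+\sqrt b,\tag{2}$$
*and*
$$\max\Big\{1,\frac{r-1}{70\ln b}\Big\}\ \le\ \underline\lambda\ \le\ \overline\lambda\ \le\ 8+4r\ln b.\tag{3}$$
*Moreover, fix $P$, $Q$, and any $\delta\in(0,1)$. For all sufficiently large $b$, the lower and upper limits of $K^*(H,\delta)^{1/H}$ also satisfy (2).*

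**Remark 1.** By (2), the optimal factor is $(1+o(1))b\varepsilon$ whenever $\varepsilon\sqrt b\to\infty$. The bounds (3) cover more accurate networks. The last assertion shows that, for a fixed error distribution and large $b$, reaching a PCS of 1% requires the same first-order growth factor as reaching 99%.

### 3.3. Two Node Selection Policies

The first policy is *ordered alpha-beta search*. At each state, it solves the children recursively in decreasing order of $\ell$, with random tie-breaking, and stops at the first L child. If the budget runs out, it selects an arbitrary action. Its analysis is the recursion of Saks and Wigderson with $(b-1)/2$ replaced by $r$.

**Proposition 1.** *Ordered alpha-beta search has $\mathrm{PFS}\le4\lambda_0^H/K$ in every game, where*
$$\lambda_0=\frac{r+\sqrt{r^2+4b}}2\le r+\sqrt b.$$

This policy proves its answer, so its growth factor cannot fall below $\sqrt b$. The second policy can leave a line of play unfinished when the evidence along it is strong. For a state $s$ reached through the nonroot states $s_1,\dots,s_t=s$, define
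$$w(s)=\prod_{k=1}^t\ell\big(y(s_k)\big)^{(-1)^{k+1}/2}.$$
A large weight is evidence in favor of Max. Each state whose score has been revealed carries two numbers, $\mathrm{pn}$ and $\mathrm{dn}$. In the following table, $s'$ ranges over the children of $s$.

**Table 1. Weighted proof and disproof numbers.**

| State $s$ | $\mathrm{pn}(s)$ | $\mathrm{dn}(s)$ |
|---|---|---|
| Unvisited | $1/w(s)$ | $w(s)$ |
| Visited nonterminal, Max moves | $1/w(s)+\min\mathrm{pn}(s')$ | $w(s)+\sum\mathrm{dn}(s')$ |
| Visited nonterminal, Min moves | $1/w(s)+\sum\mathrm{pn}(s')$ | $w(s)+\min\mathrm{dn}(s')$ |
| Visited terminal, Max wins | $1/w(s)$ | $\infty$ |
| Visited terminal, Min wins | $\infty$ | $w(s)$ |

**Algorithm 1** Weighted Proof-Number Search

**Input:** Root state, networks, and search budget $K\ge2$.

**Output:** Selected root action.

```
1: Visit the root.
2: for k = 2, ..., K do
3:     If a child of the root has dn = ∞, return its action.
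4:     Set s to the root.
5:     while s has been visited do
6:         Move to a child with the smallest pn if Max moves at s,
           and to a child with the smallest dn otherwise.
7:     end while
8:     Visit s and update pn and dn along the path, using Table 1.
9: end for
10: Return a root action that received the most rollouts.
```

A *winning strategy* from a state is a subtree that contains one child at each of the winner's turns and all children at the opponent's turns, and whose terminal states are all wins for the winner.

**Proposition 2.** *Let $T$ be a winning strategy for Max after a winning root action. Let $T'$ be a winning strategy for Min after a losing root action $a$. For arbitrary scores, Algorithm 1 allocates at most*
$$\Big(\sum_{s\in T}\frac1{w(s)}\Big)\Big(\sum_{s\in T'}w(s)\Big)\tag{4}$$
*rollouts to $a$. Under the model of Section 3.1, it satisfies in every game*
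$$\mathrm{PFS}\le\frac{b^2H^2\max\{1,bZ^2\}^H}{K-1}.$$

### 3.4. A Lower Bound for All Node Selection Policies

The main step is the following bound. Its free function $\psi$ allows both lower bounds in Theorem 1 to be derived from one argument.

**Proposition 3.** *Let $\psi$ be measurable with $0\le\psi\le\ell$, and set*
$$p=\Pr\{\psi(Y)>0\},\qquad q=\mathbb E\psi(Y),\qquad m=\mathbb E\min\{\psi(Y),\psi(Y')\}.$$
*Suppose that*
$$\mu=\frac{(b-1)m}2-4\sqrt{(b-1)pq}>0.$$
*Then there is $\delta_0>0$, independent of $H$ and $K$, with the following property. Every policy that sees all scores and inspects at most $K$ terminal labels has*
$$\mathrm{PFS}\ge\delta_0-bK\mu^{1-H}\tag{5}$$
*in some game with exactly one winning root action. If $\psi=\ell$ and $P,Q$ are fixed, then $\delta_0\to1$ as $b\to\infty$.*

*The bound (5) also holds, with a different $\delta_0>0$, if the scores of the root's children follow any other pair of mutually absolutely continuous distributions.*

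**Remark 2.** The policy may inspect terminal states in any order, and a simulation to the end of the game counts as one inspection. Proposition 3 therefore applies to UCT, AOAT, and exact Bayesian policies, with any backup rule.

**Remark 3.** Without a network, a hard won game and a hard lost game can be coupled to differ at one terminal state. With a network, this change also alters the score distribution at every ancestor. The overlap of the two score laws then vanishes exponentially in $H$. We instead construct, stage by stage, a distribution of pairs of games that share *all* their scores. The construction weights pairs of sibling actions by how easily they are confused, which produces the factor (1). Averaging over sibling pairs keeps both marginal densities bounded uniformly in $H$.

## 4. Consequences under Gaussian and Bernoulli Errors

### 4.1. Value Networks and Policy Networks

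**Bernoulli Errors:** Suppose the network reports the wrong winner with probability $\epsilon\in(0,1/2]$. Then $\varepsilon=\epsilon$ and $Z^2=4\epsilon(1-\epsilon)$. The optimal factor is $b\epsilon+O(\sqrt b)$. Proposition 2 and inequality (12) in the appendix, with $t=(1-\epsilon)/\epsilon$, also give
$$\max\Big\{1,\frac{(b-1)\epsilon(1-\epsilon)}{70}\Big\}\le\underline\lambda\le\overline\lambda\le\max\{1,4b\epsilon(1-\epsilon)\}.$$
Hence the optimal factor is $\Theta(1+b\epsilon)$ for all $b$ and $\epsilon$, with absolute constants.

**Gaussian Errors:** If $P=\mathcal N(0,1)$ and $Q=\mathcal N(d,1)$ with $d>0$, the optimal factor is
$$b\,\Phi(-d/\sqrt2)+O(\sqrt b),$$
where $\Phi$ is the standard normal distribution function.

This remains true if each group of siblings receives an additional common error. These errors may have any joint law, provided that they are independent of the game and of the individual errors. They do not change the order used in Proposition 1. They cannot help a policy either, since it could generate them itself.

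**Effect of the Policy Network:** Suppose a policy network supplies a second, independent Gaussian score with separation $d'$. Using both scores at every state gives the optimal factor
$$b\,\Phi\Big(-\sqrt{(d^2+d'^2)/2}\Big)+O(\sqrt b).$$
If the second score is used only at the root, as in AOAT-Pi, the last part of Proposition 3 leaves the lower bound at $b\,\Phi(-d/\sqrt2)-O(\sqrt b)$. For fixed $d,d'>0$ and large $b$, this restriction increases the worst-case budget by a factor exponential in $H$.

### 4.2. Real-Valued Rewards

Now let terminal rewards lie in $[0,1]$, which allows draws. Let $V(s)$ be the minimax value, and let $y(s)=V(s)+\sigma\xi(s)$ with independent standard normal errors $\xi(s)$. Define $\underline\lambda$ and $\overline\lambda$ over games in which the best root action exceeds every other by at least a known $\Delta\in(0,1]$.

**Proposition 4.** *With $r=(b-1)\Phi\big(-\Delta/(\sqrt2\sigma)\big)$, the lower bound in (2) and both bounds in (3) hold for real-valued rewards. In addition,*
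$$\overline\lambda\le\max\big\{1,\,be^{-\Delta^2/(4\sigma^2)}\big\}.$$

## 5. Conclusion and Future Work

We have determined, to first order, the worst-case budget growth of NN-MCTS in win-loss games with many actions and a network of fixed accuracy. The optimal factor is the expected number of losing actions that the network ranks above a unique winning action. Pooling evaluations across the tree cannot improve this leading term, which points to sibling ranking error as a natural training objective.

Several questions remain. Logarithmic gaps persist for general error distributions when $\varepsilon=O(b^{-1/2})$, and the leading constant for real-valued rewards is not determined. General dependence between errors, transpositions, and the complexity of particular games also lie outside our results.

## Appendix A. Proofs of the Propositions and Theorem 1

### Proof of Proposition 1

Let $u_t$ and $v_t$ be the suprema, over all subgames, of the expected number of states visited $t$ levels below a W state and an L state, respectively. Then $u_0=v_0=1$.

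At a W state, the policy solves exactly one L child. Each W child precedes a fixed L child with probability $\varepsilon$, so at most $r$ W children are solved on average. The work within a child depends only on scores and tie-breaking strictly below that child, and is therefore independent of the order. Thus
$$u_t\le v_{t-1}+ru_{t-1},\qquad v_t\le bu_{t-1}.$$

Since $\lambda_0^2=r\lambda_0+b$ and $\sqrt2\le\lambda_0\le b$, induction gives $u_t\le\lambda_0^t$ and $v_t\le b\lambda_0^{t-1}$. A complete run therefore takes at most $\sum_{t=0}^H\lambda_0^t\le4\lambda_0^H$ rollouts on average. A complete run is always correct, so Markov's inequality proves the claim. $\square$

### Proof of Proposition 2

Visiting a state can only increase its two numbers, and the recursions in Table 1 are monotone. Hence all numbers are nondecreasing in time.

Induction from the terminal states shows that, at all times,
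$$\mathrm{pn}(s)\le\sum_{v\in T}\frac1{w(v)}\qquad\text{or}\qquad\mathrm{dn}(s)\le\sum_{v\in T'}w(v),\tag{6}$$
according to whether Max has a winning strategy $T$ from $s$ or Min has a winning strategy $T'$. At the winner's turns, bound the minimum by the child in the strategy. At the opponent's turns, the sum runs over all children in the strategy.

In particular, an action returned in line 3 is winning. Otherwise, the selected child of the root has both numbers finite. Table 1 shows that this property passes to each subsequently selected child. Thus a rollout never reaches a previously visited terminal state.

Let $n(s)$ be the number of visited states in the subtree of $s$. We prove by induction on the height that, at all times,
$$n(s)+1\le\mathrm{pn}(s)\,\mathrm{dn}(s).\tag{7}$$
This holds for unvisited states and whenever either number is infinite. Otherwise, assume by symmetry that Max moves at $s$, and set $u=\min\mathrm{pn}(s')$ and $v=\sum\mathrm{dn}(s')$.

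Consider a child $s'$ with $n(s')\ge1$. Just before the latest rollout entered $s'$, its count was $n(s')-1$ and it minimized $\mathrm{pn}$. The induction hypothesis at that time, together with monotonicity, gives
$$n(s')\le u\,\mathrm{dn}(s').\tag{8}$$
Summing gives $n(s)\le1+uv$. Also $uv\ge1$, by (7) for a child attaining $u$. Therefore
$$\mathrm{pn}(s)\,\mathrm{dn}(s)=\Big(\frac1{w(s)}+u\Big)\big(w(s)+v\big)\ge1+uv+2\sqrt{uv}\ge n(s)+1.$$
This proves (7). The argument for (8) applies at the root as well, and combining it with (6) gives (4).

Choose the strategies as functions of the game alone. Along $T$, Max's actions are winning and Min's actions are losing. Each factor of $1/w$ therefore has mean $\mathbb E_Q\ell^{-1/2}=Z$ or $\mathbb E_P\ell^{1/2}=Z$. The same holds for the factors of $w$ along $T'$.

Each strategy has at most $b^{t/2}$ states at depth $t$. Both sums in (4) thus have mean at most $H\max\{1,bZ^2\}^{H/2}$. They are independent because they involve disjoint subtrees. A false selection requires some losing action to receive at least $(K-1)/b$ rollouts. Markov's inequality and a union bound finish the proof. $\square$

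### Proof of Proposition 3

Write $\kappa(y,y')=\min\{\psi(y),\psi(y')\}$, and define
$$\gamma=\sqrt{\frac{pq}{(b-1)m^2}},\qquad A=\frac1{1-8\gamma/3},\qquad M=\frac{9p}{4m},\qquad\tau=\frac{Mq}{(b-1)m}=\frac94\gamma^2.$$
The assumption $\mu>0$ gives $\gamma<1/8$, so $1<A<3/2$ and $\sqrt\tau<3/16$. Since $m\le pq\le p$, we have $M>1$. We also have
$$\frac M{(b-1)p}\le\tau,\qquad\frac{(b-1)m}{2A^2}\ge\frac{(b-1)m}2(1-8\gamma)=\mu.\tag{9}$$

**Step 1: Hard distributions and the inductive claim.** A *realization* of height $h$ consists of all labels in a subtree of that height and all scores strictly below its top state.

Define laws $\mathbb W_h$ and $\mathbb L_h$ on realizations with top labels W and L. At height zero they are point masses. Under $\mathbb L_{h+1}$, the children's scores and realizations $(y_i,z_i)$ are independent with law $P\otimes\mathbb W_h$. Under $\mathbb W_{h+1}$, one uniformly chosen child has law $Q\otimes\mathbb L_h$ instead. Given the labels, the scores follow the model of Section 3.1.

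A *pivoted tree* $x$ specifies the scores and all terminal labels except one, called the *pivot*. We require the two possible labels of the pivot to give different labels at the top. Denote the resulting realizations by $x^W$ and $x^L$. For a measure $G$ on pivoted trees, let $G^W$ and $G^L$ be its images under these two maps.

A *procedure* is a deterministic rule that sees the scores and adaptively inspects terminal labels. Its cost is the number of inspections. Its runs on $x^W$ and $x^L$ agree until it inspects the pivot. Thus the event "hit", that it inspects the pivot, depends only on $x$.

We claim that for every $h$ there is a probability measure $G_h$ on pivoted trees such that

- **(a)** $G_h^L\le A\,\mathbb L_h$ and $G_h^W\le M\,\mathbb W_h$;
- **(b)** every procedure satisfies $\mathbb E_{\mathbb W_h}[\mathrm{cost}]\ge\mu^hG_h(\mathrm{hit})$.

At height zero there is one pivoted tree, and both statements hold. Assume the claim at height $h$. Define a probability measure $\Gamma$ at height $h+1$ by the following independent draws.

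1. Choose an ordered pair $(i,j)$ of distinct children uniformly.
2. Draw their scores $(y_i,y_j)$ with density $\kappa/m$ relative to $P\otimes P$.
3. Draw $x_i$ and $x_j$ from $G_h$. Place $x_i$ at child $i$ and $x_j^W$ at child $j$.
4. Draw every other child from $P\otimes\mathbb W_h$.

All children other than $i$ are W. The result is therefore a pivoted tree whose pivot is that of $x_i$.

**Step 2: The cost inequality.** Fix a procedure at height $h+1$. For $i\ne j$, let $\mathbb E_{ij}$ denote expectation when all $b$ child scores have law $P$, the trees $x_i,x_j$ have law $G_h$, and the other subtrees have law $\mathbb W_h$, all independently.

For $c\in\{W,L\}$, let $I_{ij}^c$ indicate that the procedure inspects the pivot of $x_i$ when child $j$ is $x_j^c$.

Condition $\mathbb W_{h+1}$ on child $j$ being L. With everything except $z_i$ fixed, the inspections in subtree $i$ form a procedure of height $h$, to which (b) applies. We then use $\mathbb L_h\ge G_h^L/A$ for subtree $j$, and $\ell(y_j)\ge\kappa(y_i,y_j)$ for its score. This gives
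$$\mathbb E_{\mathbb W_{h+1}}[\text{cost in subtree }i\mid j\text{ is L}]\ge\frac{\mu^h}A\,\mathbb E_{ij}\big[\kappa(y_i,y_j)I_{ij}^L\big].$$

The four ways of labeling the two pivots produce the same run until one of the pivots is inspected. If neither is ever inspected, all four indicators vanish. Otherwise, the pivot inspected first makes $I_{ij}^L$ or $I_{ji}^L$ equal to one. Hence
$$I_{ij}^L+I_{ji}^L\ge\tfrac12\big(I_{ij}^W+I_{ji}^W\big).$$
Summing over pairs and using the symmetry of $\kappa$, we obtain
$$\mathbb E_{\mathbb W_{h+1}}[\mathrm{cost}]\ge\frac{\mu^h}{2bA}\sum_{i\ne j}\mathbb E_{ij}\big[\kappa(y_i,y_j)I_{ij}^W\big]=\mu^h\,\frac{(b-1)m}{2A}\,\Gamma(\mathrm{hit}).\tag{10}$$

**Step 3: The two densities of $\Gamma$.** Let $D=dG_h^W/d\mathbb W_h$. Under $\mathbb W_h$, we have $0\le D\le M$, $\mathbb ED=1$, and $\mathbb ED^2\le M$.

The top state is L when the pivoted child is completed as W. Thus the density of $\Gamma^L$ relative to $\mathbb L_{h+1}$ is
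$$U=\frac1{b(b-1)m}\sum_{i\ne j}\kappa(y_i,y_j)D(z_i)D(z_j).$$
The top state is W when the pivoted child $i$ is completed as L. It is then the only L child, and
$$\frac{d\Gamma^W}{d\mathbb W_{h+1}}=\frac{dG_h^L}{d\mathbb L_h}(z_i)\,\frac{\sum_{k\ne i}\kappa(y_i,y_k)D(z_k)}{(b-1)m\,\ell(y_i)}\le\frac{Ap}m\,S,\tag{11}$$
where
$$S=\frac1{(b-1)p}\sum_{k\ne i}\mathbf 1\{\psi(y_k)>0\}D(z_k).$$

We next bound the amounts by which $U$ and $S$ exceed one. Under $\mathbb L_{h+1}$, $U$ is a U-statistic with mean one and kernel $\kappa(y,y')D(z)D(z')/m$. The variance formula of Hoeffding (1948) is
$$\operatorname{Var}U=\frac{4(b-2)\zeta_1+2\zeta_2}{b(b-1)},$$
where $\zeta_2$ is the variance of the kernel and $\zeta_1$ is the variance of its conditional mean given one argument.

The function $y\mapsto\mathbb E\kappa(y,Y')$ is at most $q$ and has mean $m$. Hence $\zeta_1\le qM/m$. Since $\kappa(y,y')^2\le\psi(y)\psi(y')$, we have $\zeta_2\le(qM/m)^2$. Therefore $\operatorname{Var}U\le4\tau+2\tau^2$, and
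$$\mathbb E_{\mathbb L_{h+1}}(U-1)_+=\tfrac12\mathbb E_{\mathbb L_{h+1}}|U-1|\le\sqrt{\tau+\tau^2/2}.$$

Under $\Gamma$, condition on the chosen pair $(i,j)$. The term of $S$ with $k=j$ is at most $\tau$ by (9). The other $b-2$ terms are independent. Their sum has mean at most one and variance at most $M/((b-1)p)\le\tau$. Thus
$$\mathbb E_\Gamma(S-1)_+\le\tau+\tfrac12\sqrt\tau.$$

**Step 4: Truncation and normalization.** Define
$$\Gamma'(dx)=\frac{\Gamma(dx)}{\max\{1,U(x^L)\}\,\max\{1,S(x^W)\}}.$$
The first factor removes mass at most $\mathbb E_{\mathbb L_{h+1}}(U-1)_+$, because $U$ is the density of $\Gamma^L$. The second removes at most $\mathbb E_\Gamma(S-1)_+$. The total loss is at most
$$\sqrt\tau\Big(\sqrt{1+\tau/2}+\tfrac12+\sqrt\tau\Big)\le1.7\sqrt\tau\le\frac{8\gamma}3.$$
So $\Gamma'$ has mass at least $1/A$. Let $G_{h+1}$ be its normalization.

By Step 3, $(\Gamma')^L\le\mathbb L_{h+1}$ and $(\Gamma')^W\le(Ap/m)\mathbb W_{h+1}$. Hence
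$$G_{h+1}^L\le A\,\mathbb L_{h+1},\qquad G_{h+1}^W\le\frac{A^2p}m\,\mathbb W_{h+1}\le M\,\mathbb W_{h+1},$$
which proves (a). Also $\Gamma\ge G_{h+1}/A$. Substituting this in (10) and using (9) proves (b). The induction is complete.

**Step 5: Selection at the root.** Draw the game and scores from $\mathbb W_H$, and let $J$ be the unique winning root action. It suffices to bound the average PCS. By conditioning on the policy's randomness, we may take it to be deterministic. We extend it to all terminal labelings while keeping its limit of $K$ inspections.

By (a), the subtrees of the root can be generated as follows. Given $J$, independently mark child $J$ with probability $1/A$ and each other child with probability $1/M$. For each marked child $i$, draw $x_i$ from $G_{H-1}$. Use $x_i^L$ if $i=J$ and $x_i^W$ otherwise. Draw unmarked subtrees from the normalized remainders
$$\mathbb L_{H-1}-G_{H-1}^L/A\qquad\text{and}\qquad\mathbb W_{H-1}-G_{H-1}^W/M.$$

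Suppose that $J$ is marked. Consider a reference run in which every marked child is completed as $x_i^W$, and let $\hat a$ be its output. Unless this run inspects a pivot, the actual run is identical to it.

For a marked child $i$, condition on everything except $x_i$. By (b), the reference run inspects its pivot with probability at most $K\mu^{1-H}$. Therefore
$$\mathrm{PCS}\le1-\frac1A+bK\mu^{1-H}+\Pr\{J\text{ is marked},\ \hat a=J\}.$$

Let $\mathbb E^\circ$ refer to the experiment in which all $b$ children are generated as losing actions. Their scores have law $P$, and each belongs to the marked set $\mathcal M$ with probability $1/M$. A change of measure at child $j$ gives
$$\Pr\{J=j,\ j\text{ is marked},\ \hat a=j\}=\frac M{bA}\,\mathbb E^\circ\big[\ell(y_j)\mathbf 1\{j\in\mathcal M,\ \hat a=j\}\big].$$
The sum over $j$ is at most $\beta/A$, where
$$\beta=\frac Mb\,\mathbb E^\circ\max_{j\in\mathcal M}\ell(y_j)<\frac Mb\,\mathbb E^\circ\sum_{j\in\mathcal M}\ell(y_j)=1.$$
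An empty maximum is zero. The inequality is strict because $\ell>0$ and $|\mathcal M|\ge2$ with positive probability. This proves (5) with $\delta_0=(1-\beta)/A$.

If $\psi=\ell$ and $P,Q$ are fixed, then $M=9/(8\varepsilon)$ is fixed and $A\to1$ as $b\to\infty$. For every $c>0$,
$$\beta\le M\big(c/b+\mathbb E(\ell(Y)-c)_+\big).$$
Letting $b\to\infty$ and then $c\to\infty$ gives $\beta\to0$, so $\delta_0\to1$.

Finally, the distributions of the root's child scores enter only through $\beta$. We have $\beta<1$ for every mutually absolutely continuous pair, which proves the last assertion. $\square$

### Proof of Theorem 1

Proposition 1 gives the upper bound in (2) for every $\delta$. The lower bound is trivial if $r\le4\sqrt b$. Otherwise, apply Proposition 3 with $\psi=\ell$, for which $\mu=r-4\sqrt{b-1}$. For $\delta<\delta_0$, it gives
$$K^*(H,\delta)\ge\frac{\delta_0-\delta}b\,\mu^{H-1}.$$
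This proves (2). Since $\delta_0\to1$, it also proves the last assertion of the theorem.

For (3), fix $t>0$ and take $\psi=t\,\mathbf 1\{\ell\ge t\}$. Then $m=pq=tp^2$. With $N=(b-1)tp^2$, we have $\mu=N/2-4\sqrt N$, which is at least $N/70$ when $N\ge70$. Since $\underline\lambda\ge1$ in all cases,
$$(b-1)\,t\,\Pr\{\ell(Y)\ge t\}^2\le70\,\underline\lambda\qquad\text{for every }t>0.\tag{12}$$

Let $F(u)=\Pr\{\sqrt{\ell(Y)}\ge u\}$. Then $F(u)\le\min\{1,u^{-2}\}$, and
$$\varepsilon=\int_0^\infty uF(u)^2\,du,\qquad Z=\int_0^\infty F(u)\,du.$$
Outside $[b^{-1/2},b^{1/2}]$, the first integral contributes at most $1/b$. Inside this interval, (12) bounds its integrand by $70\underline\lambda/((b-1)u)$. Hence $r\le1+70\underline\lambda\ln b$, which gives the lower bound in (3).

For the second integral, the same split and the Cauchy–Schwarz inequality give
$$Z\le2b^{-1/2}+\sqrt{\varepsilon\ln b},$$
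a comparison of the type used by Arıkan (1996). Proposition 2 now yields
$$\overline\lambda\le\max\{1,bZ^2\}\le8+2b\varepsilon\ln b\le8+4r\ln b.\qquad\square$$

### Proof of Proposition 4

For the lower bounds, restrict rewards to $\{0,\Delta\}$ and replace $y(s)$ by $\Delta-y(s)$ at even depths. This gives the model of Section 3.1 with $P=\mathcal N(0,\sigma^2)$ and $Q=\mathcal N(\Delta,\sigma^2)$. The games in Proposition 3 have exactly one winning root action, so their root gap is $\Delta$.

For the upper bound, fix $\Delta'\in(0,\Delta)$. Let $\Theta$ be the set of multiples of $\Delta-\Delta'$ in $[0,1]$, and put
$$\Lambda=\max\{1,be^{-\Delta'^2/(4\sigma^2)}\}.$$
For $\theta\in\Theta$, regard a terminal reward of at least $\theta$ as a win for Max, and use the weights
$$w(s)=\exp\Big(\frac{\Delta'}{2\sigma^2}\sum_{k=1}^t\big(y(s_k)-\theta\big)\Big).$$

For each child $s$ of the root and each $\theta$, run the selection rule of Algorithm 1 within the subtree of $s$. Stop after $n$ rollouts, or earlier if one of the two numbers at $s$ becomes infinite. By (7), their product then exceeds $n$. Say that $s$ *passes* $\theta$ if $\mathrm{pn}(s)<\mathrm{dn}(s)$.

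Suppose that $V(s)\ge\theta+\Delta'/2$. Max has a strategy from $s$ on which every value is at least $\theta+\Delta'/2$. Along it, each factor of $1/w$ has mean at most $e^{-\Delta'^2/(8\sigma^2)}$. By (6), $\mathrm{pn}(s)$ is bounded by a random variable with mean at most $H\Lambda^{H/2}$. Failure to pass implies $\mathrm{pn}(s)>\sqrt n$, which has probability at most $H\Lambda^{H/2}/\sqrt n$. By symmetry, the same bound holds for passing when $V(s)\le\theta-\Delta'/2$.

Select an action whose largest passed threshold is greatest. If $V^*$ is the root value, the interval $[V^*-\Delta+\Delta'/2,\ V^*-\Delta'/2]$ contains a point of $\Theta$. Unless one of the errors above occurs, the best action passes this point, and no other action passes it or any larger point. Hence
$$\mathrm{PFS}\le b|\Theta|H\Lambda^{H/2}/\sqrt n,$$
with at most $1+b|\Theta|n$ rollouts. This gives $\overline\lambda\le\Lambda$.

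Letting $\Delta'\uparrow\Delta$ proves the displayed bound. Since $Z^2=e^{-\Delta^2/(4\sigma^2)}$ for the Gaussian pair above, the last inequality in the proof of Theorem 1 gives the upper bound in (3). $\square$
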